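# Spectral Gaps for MCMC using a State-Dependent Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an exact test of whether the delayed acceptance algorithm of Christen and Fox (2005) is certain to have a right spectral gap. Suppose that the underlying Metropolis–Hastings chain is ergodic. Suppose also that all we know of a positive, state-dependent approximation is a pointwise bound on its error and a pointwise lower bound on the resulting acceptance rate $a(x)$, either of which may be trivial. One inequality on sets of small probability is necessary and sufficient for every such approximation to give a gap. A second is necessary and sufficient for every such approximation to give finite asymptotic variance to precisely those centered, square-integrable $\varphi$ for which $\varphi^2/a$ is integrable. Two sharp thresholds follow. For spherical random walks on smooth targets with a common exponential decay rate in the tails, we compute the critical tail acceptance rate. For Crank–Nicolson proposals with correlation $r$ and any positive likelihood, the variance criterion holds when $a^{-(1+r)/(1-r)}$ is integrable under the Gaussian prior, and no smaller exponent suffices in general. This covers local linearization of any bounded forward map with bounded derivative, at every step size and noise level.

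Keywords: MCMC, delayed acceptance, spectral gap, asymptotic variance, inverse problems.

## 1 Introduction

We study the convergence of MCMC when proposals are screened using a cheap approximation $f^*_x(\cdot)$ to the target density $f(\cdot)$, where the approximation may change with the current state $x$. The standard example is a Bayesian inverse problem in which the forward map is linearized about $x$. Theorem 1 of Christen and Fox (2005) shows that, for a positive approximation, the screened chain preserves $f$ and inherits irreducibility and strong aperiodicity from its Metropolis–Hastings parent. That theorem does not address rates of convergence or the variance of sample averages.

Both can be much worse than for the parent. Banterle, Grazian, Lee and Robert (2019) gave an example in which geometric ergodicity is lost, and proved that a spectral gap survives if every move keeps a fixed fraction of its acceptance probability. Sherlock and Lee (2022), in the work closest to ours, showed that this is needed only outside a set of proposals with uniformly small probability. These conditions are sufficient but not necessary, and they do not describe the chain once the gap is lost.

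In this paper we find necessary and sufficient conditions, for any ergodic parent, for an error bound together with a lower bound on the acceptance rate to guarantee a gap. We do the same for a weaker property, under which the acceptance rate determines which averages have finite asymptotic variance. The main step is to construct a single approximation that respects both bounds while nearly isolating infinitely many sets. The conditions can be evaluated for two common proposals, where they give sharp guarantees that need no bound on the size of the error.

Section 2 sets out the algorithm and related work, and Section 3 contains the main theorem. In Section 4 we derive the thresholds for random walk and Crank–Nicolson proposals. Section 5 treats a linearized inverse problem, including a case where the exact polynomial exponent of convergence can be found. Section 6 discusses the limits of the results.

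## 2 The algorithm and its kernel

Let $\pi(dx)=f(x)\mu(dx)$ be a probability distribution, not a point mass, on a standard Borel space $X$, with $f>0$. Proposals are drawn from $Q(x,dy)=q(y\mid x)\Lambda(x,dy)$, where $\mu(dx)\Lambda(x,dy)$ is a symmetric $\sigma$-finite measure. Ordinary proposal densities have $\Lambda(x,\cdot)=\mu$, while $\mu$-reversible proposals have $\Lambda=Q$ and $q=1$. We allow $Q(x,X)<1$, the missing mass being proposals where the target vanishes, which are rejected.

An approximation is *admissible* if it is finite and jointly measurable, and $f^*_x(y)>0$ whenever $y=x$ or $q(y\mid x)>0$. Only ratios are used, so we normalize by $f^*_x(x)=f(x)$.

**Algorithm 1** (Christen and Fox, 2005)

1. *From the current state $x$, draw $y\sim Q(x,\cdot)$.*
2. *Continue to step 3 with probability*
$$g(x,y)=\min\left\{1,\frac{q(x\mid y)f^*_x(y)}{q(y\mid x)f^*_x(x)}\right\},$$
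*and otherwise stay at $x$.*
3. *Move to $y$ with probability*
$$\rho(x,y)=\min\left\{1,\frac{g(y,x)q(x\mid y)f(y)}{g(x,y)q(y\mid x)f(x)}\right\},$$
*and otherwise stay at $x$.*

Write $K$ for the resulting kernel and $K_q$ for the Metropolis–Hastings kernel with proposal $Q$. Put $F(x,y)=f(x)q(y\mid x)$ and $e(x,y)=f^*_x(y)/f(y)$. Since $F(x,y)g(x,y)=\min\{F(x,y),F(y,x)e(x,y)\}$,
$$
\begin{aligned}
F(x,y)g(x,y)\rho(x,y)&=\min\{F(x,y),\,F(y,x),\,F(y,x)e(x,y),\,F(x,y)e(y,x)\}\\
&=s(x,y)\min\{F(x,y),F(y,x)\}.
\end{aligned}\tag{1}
$$
The last equality defines $s$, with $s=1$ where the last minimum vanishes. The function $s$ is symmetric, takes values in $(0,1]$, and satisfies
$$s(x,y)\ge\min\{1,e(x,y),e(y,x)\}.\tag{2}$$
Conversely, every symmetric measurable $s$ with values in $(0,1]$ and $s(x,x)=1$ arises from the admissible approximation
$$f^*_x(y)=s(x,y)f(y).\tag{3}$$

Let $N(x,dy)$ be $K_q(x,dy)$ with its atom at $x$ removed. Set $a_q(x)=N(x,X)$ and $M(dx,dy)=\pi(dx)N(x,dy)$, which is a symmetric measure. A subscript denotes multiplication by a function, as in $N_s(x,dy)=s(x,y)N(x,dy)$. By (1),
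$$K(x,dy)=N_s(x,dy)+(1-a(x))\delta_x(dy),\qquad a(x)=N_s(x,X).\tag{4}$$
We call $a$ the *acceptance rate*. Its bounds, infima and limits are understood up to $\pi$-null sets.

For unscreened chains the role of the acceptance rate has been studied at length. Roberts and Tweedie (1996) showed that geometric ergodicity requires it to be bounded away from zero. Converses were proved by Jarner and Hansen (2000) for random walks on super-exponential targets, and by Atchadé and Perron (2007) under a compactness assumption. Deligiannidis and Lee (2018) showed that if the chain of accepted moves has a gap then the acceptance rate determines which averages have finite variance, and they established that gap for independence samplers.

Equations (3) and (4) show that a state-dependent approximation can weaken the moves of $K_q$ in any symmetric pattern. Our problem therefore resembles 'local resilience' in graph theory (Sudakov and Vu, 2008), where edges are removed subject to a limit at each vertex.

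## 3 Convergence and variance characteristics

We call $K_q$ *ergodic* if $M(A\times A^c)>0$ whenever $0<\pi(A)<1$, and similarly for other reversible kernels. This is weaker than $f$-irreducibility. It forces $a_q>0$, and hence $a>0$, almost everywhere.

The Dirichlet form of $K$ is
$$\mathcal E(\psi)=\langle\psi,(I-K)\psi\rangle_\pi=\tfrac12\int(\psi(x)-\psi(y))^2M_s(dx,dy).$$
The kernel is *variance bounding* (Roberts and Rosenthal, 2008) if it has a right spectral gap, that is, if $\mathcal E(\psi)\ge\lambda\operatorname{Var}_\pi\psi$ for some $\lambda>0$ and all $\psi\in L^2(\pi)$. We call it *trap-free* if, for some $\lambda>0$,
$$\mathcal E(\psi)\ge\lambda\min_{b\in\mathbb R}\int a(\psi-b)^2d\pi\qquad\text{for all }\psi\in L^2(\pi).\tag{5}$$
This is the gap inequality for the chain of accepted moves, which has kernel $J(x,dy)=N_s(x,dy)/a(x)$ and is reversible with respect to $a\pi$. Variance bounding implies (5), and the two are equivalent when $\inf a>0$.

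We describe what is known about the approximation by two measurable functions: a symmetric $\ell:X^2\to[0,1]$, and $w$ with $0\le w\le a_q$. Let $\mathcal K(\ell,w)$ be the class of kernels produced by admissible approximations with
$$s\ge\ell\quad M\text{-a.e.},\qquad a\ge w\quad\pi\text{-a.e.}$$
By (2), a symmetric error bound $|\log e|\le E$ gives $s\ge\ell$ with $\ell=\exp(-E)$. The choices $\ell=0$ and $w=0$ represent having no information.

For a measurable set $A$, let $A_x$ be whichever of $A$ and $A^c$ contains $x$, and define
$$D(A)=\int\max\left\{N_\ell(x,A_x^c),\ w(x)-N(x,A_x)\right\}\pi(dx).\tag{6}$$
The first term is the probability of changing sides that is forced by $\ell$. The second is the part of the required acceptance rate that cannot be supplied without changing sides. Note that $D$ depends only on $K_q$, $\ell$ and $w$.

**Theorem 1** *Let $K_q$ be ergodic, and let $\ell$ and $w$ be as above.*

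*(a) For every admissible approximation, $K$ is $\pi$-reversible and ergodic, $K(x,\{x\})\ge K_q(x,\{x\})$ for all $x$, and $K$ is $f$-irreducible if $K_q$ is.*

*(b) Every $K\in\mathcal K(\ell,w)$ is variance bounding if and only if there is $\delta>0$ such that*
$$D(A)\ge\delta\,\pi(A)\quad\text{whenever }\pi(A)\le\delta.$$

*(c) Every $K\in\mathcal K(\ell,w)$ is trap-free if and only if there is $\delta>0$ such that*
$$D(A)\ge\delta\,M(A\times A)\quad\text{whenever }\pi(A)\le\delta.$$

*When the condition in (b) or (c) fails, a counterexample can be chosen with $\ell\le e\le1$.*

The last assertion means that (b) and (c) remain exact if the class is defined by $|\log e|\le E$ in place of $s\ge\exp(-E)$.

We use the following result of Wang (2014, Theorem 2.1), which builds on Miclo (2015). An ergodic kernel $T$, reversible with respect to a probability $\nu$, has a right spectral gap if there are $n\ge2$ and $\kappa>0$ such that, among any $n$ disjoint sets of positive measure, one set $A$ satisfies $\int_AT(x,A^c)\nu(dx)\ge\kappa\nu(A)$.

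Proof: *Part (a).* Reversibility holds because $M_s$ is symmetric, and ergodicity because $s>0$. The holding probabilities are ordered because $s\le1$. Thus $K_q(x,\cdot)\ll K(x,\cdot)$ for every $x$. By induction $K_q^n(x,\cdot)\ll K^n(x,\cdot)$, which gives irreducibility.

*Sufficiency.* Let $K\in\mathcal K(\ell,w)$. For almost every $x$, the quantity $N_s(x,A_x^c)=a(x)-N_s(x,A_x)$ is at least each of the two terms in (6). Integrating gives
$$2M_s(A\times A^c)\ge D(A).$$
Among $n>1/\delta$ disjoint sets of positive measure, one has $\pi(A)\le\delta$. In case (b) this set has $M_s(A\times A^c)\ge\delta\pi(A)/2$, and we apply Wang's theorem to $K$. In case (c) it has
$$\int_Aa\,d\pi=M_s(A\times A^c)+M_s(A\times A)\le(1+2/\delta)M_s(A\times A^c),$$
and we apply the theorem to $J$, which is ergodic because $a\pi$ and $\pi$ have the same null sets.

*Necessity.* Let $V(A)=\pi(A)$ in case (b), and $V(A)=M(A\times A)$ in case (c). Suppose that the condition fails. We construct a counterexample in three steps.

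*Step 1: disjoint sets.* There are sets $B_n$ with $\pi(B_n)\le1/n$ and $D(B_n)<V(B_n)/n$. In particular $V(B_n)>0$. Passing to a subsequence, assume that $\pi(B_j)\le4^{-j}V(B_n)$ for all $j>n$. Put
$$t_n=\sum_{j>n}\pi(B_j)\le4^{-n}V(B_n),\qquad A_n=B_n\setminus\bigcup_{j>n}B_j.$$
The $A_n$ are disjoint, and $Z=B_n\setminus A_n$ has $\pi(Z)\le t_n$. Hence $V(A_n)\ge V(B_n)-2t_n\ge V(B_n)/2$.

Replacing $B_n$ by $A_n$ changes the integrand in (6) by at most $1$ on $Z$, and by at most $N(x,Z)$ elsewhere. Since $M(X\times Z)\le\pi(Z)$, we get $D(A_n)\le D(B_n)+2t_n$. Therefore
$$D(A_n)+2t_n=o(V(A_n)).\tag{7}$$

*Step 2: cutting along one set.* Let $\mathcal S$ be the set of symmetric $s\in L^2(M)$ with $\ell\le s\le1$ and $N_s(\cdot,X)\ge w$ almost everywhere. For now $s$ may vanish. Given $s\in\mathcal S$ and a set $A$, put
$$\zeta(x)=\max\{N_\ell(x,A_x^c),\ w(x)-N_s(x,A_x)\}.$$
Almost everywhere $N_\ell(x,A_x^c)\le\zeta(x)\le N_s(x,A_x^c)$. So there is a measurable $\omega:X\to[0,1]$ with
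$$\zeta(x)=N_\ell(x,A_x^c)+\omega(x)N_{s-\ell}(x,A_x^c)\quad\text{a.e.}$$
On pairs separated by $A$ define
$$s'=\ell+\max\{\omega(x),\omega(y)\}(s-\ell),$$
and on all other pairs let $s'=s$. Then $s'\le s$. Also $s'\in\mathcal S$, because $N_{s'}(x,X)\ge N_s(x,A_x)+\zeta(x)\ge w(x)$.

On $A\times A^c$, the function $s'$ is at most the sum of $\ell+\omega(x)(s-\ell)$ and $\ell+\omega(y)(s-\ell)$. By the symmetry of $M$,
$$M_{s'}(A\times A^c)\le\int\zeta\,d\pi\le D(A)+\int(1-s)\,dM.\tag{8}$$

*Step 3: cutting along all the sets.* Fix $j$. Start from $s=1$ and apply Step 2 to $A_j,A_{j-1},\dots,A_1$, in that order, obtaining $s_j\in\mathcal S$. Just before the cut along $A_n$, the current function differs from $1$ only on pairs with a point in $\bigcup_{i>n}A_i$. These pairs have $M$-measure at most $2t_n$. Subsequent cuts only decrease the function, and no cut separates two points of the same $A_n$. By (8), for all $n\le j$,
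$$M_{s_j}(A_n\times A_n^c)\le D(A_n)+2t_n,\qquad s_j=1\text{ on }A_n\times A_n.\tag{9}$$

The set $\mathcal S$ is convex, closed and bounded in $L^2(M)$. A subsequence of $(s_j)$ therefore converges weakly to some $s_\infty\in\mathcal S$, and $s_\infty$ satisfies (9) for every $n$, up to null sets. Choose a symmetric version with $\ell\le s_\infty\le1$ everywhere and $s_\infty(x,x)=1$.

To obtain positivity, let $\varepsilon(x)=V(A_n)/n$ on $A_n$ and $\varepsilon(x)=1$ outside $\bigcup_nA_n$, and put
$$s(x,y)=\max\{s_\infty(x,y),\ \varepsilon(x)\varepsilon(y)\}.$$
The approximation (3) is admissible, has $\ell\le e\le1$, and produces a kernel in $\mathcal K(\ell,w)$. By (7) and (9),
$$\mathcal E(1_{A_n})=M_s(A_n\times A_n^c)\le D(A_n)+2t_n+V(A_n)/n=o(V(A_n)).$$
Since $\pi(A_n)\to0$, for large $n$ we have $\operatorname{Var}_\pi1_{A_n}\ge\pi(A_n)/2$ and
$$\min_b\int a(1_{A_n}-b)^2d\pi\ge\tfrac12\int_{A_n}a\,d\pi\ge\tfrac12M(A_n\times A_n).$$
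So $K$ is not variance bounding in case (b), and not trap-free in case (c). •

Part (a) contains Theorem 1 of Christen and Fox (2005). The earlier inheritance conditions, apart from their explicit constants, correspond to $w=0$, for which $D(A)=2M_\ell(A\times A^c)$. Banterle et al. (2019) have constant $\ell$ and a parent with a gap. Sherlock and Lee (2022) have $s\ge\delta_0$ outside proposal sets of probability at most $\epsilon$, with $\epsilon$ less than the conductance $\kappa$ of $K_q$. Taking $\ell=\delta_01\{s\ge\delta_0\}$ then gives $D(A)\ge2\delta_0(\kappa-\epsilon)\pi(A)$ for $\pi(A)\le1/2$.

At the other extreme, $\ell=0$, we can identify the parents for which any positive lower bound on $a$ is enough.

**Corollary 1** *Let $K_q$ be ergodic with $\inf a_q>0$. Every admissible approximation with $\inf a>0$ gives a variance bounding kernel if and only if $M(A\times A)/\pi(A)\to0$ uniformly as $\pi(A)\to0$.*

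Proof: With $\ell=0$ and $w$ equal to a constant $c>0$, we have $D(A)\ge c\pi(A)-M(A\times A)$. Sufficiency follows from Theorem 1(b).

If the limit fails, there are $c>0$ with $4c\le\inf a_q$, and sets $A$ of arbitrarily small measure with $M(A\times A)>2c\pi(A)$. We first prune $A$, as in the usual proof that a dense graph has a subgraph of large minimum degree (Diestel, 2017, Section 1.2). Let $A^0=A$ and $A^{j+1}=\{x\in A^j:N(x,A^j)\ge c\}$. Each step reduces $M(A^j\times A^j)$ by at most $2c\pi(A^j\setminus A^{j+1})$. So $B=\bigcap_jA^j$ has $M(B\times B)>0$, and $N(x,B)\ge c$ on $B$.

Next let $B^0=B$ and $B^{j+1}=B^j\cup\{x:N(x,B^j)>3a_q(x)/4\}$. Each step reduces $M(B^j\times(B^j)^c)$ by at least $\frac12\int_{B^{j+1}\setminus B^j}a_q\,d\pi$, from an initial value of at most $\pi(A)$. Hence $C=\bigcup_jB^j$ has $0<\pi(C)\le(1+1/(2c))\pi(A)$.

Almost everywhere, $N(x,C)\ge c$ on $C$ and $N(x,C^c)\ge a_q(x)/4\ge c$ on $C^c$. Thus $D(C)=0$ for $\ell=0$ and $w=c$, and Theorem 1(b) gives a counterexample. •

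We now record what being trap-free means for performance. Let $\operatorname{var}(\varphi,K)$ be the asymptotic variance of averages of $\varphi$ along the stationary chain, and let
$$\Delta_n=\sup_{0\le\varphi\le1}\operatorname{Var}_\pi(K^n\varphi).$$
Part (a) below is essentially due to Deligiannidis and Lee (2018). Part (b) is a standard weak Poincaré argument (Röckner and Wang, 2001; Andrieu et al., 2022). We include the short proofs.

**Proposition 1** *Let $K_q$ be ergodic and the approximation admissible.*

*(a) $K$ is trap-free if and only if, for all $\varphi\in L^2(\pi)$ with mean zero,*
$$\operatorname{var}(\varphi,K)<\infty\iff\int\frac{\varphi^2}{a}\,d\pi<\infty.\tag{10}$$

*(b) There is $c>0$ such that $\Delta_n\ge c\,\pi(a\le1/n)$ for large $n$. If $K$ is trap-free, $K_q$ is positive semidefinite, and $\pi(a\le t)=O(t^p)$ as $t\to0$ for some $p>0$, then $\Delta_n=O(n^{-p})$.*

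Proof: (a) We use the variational formula (see Deligiannidis and Lee, 2018, Section 2)
$$\operatorname{var}(\varphi,K)+\pi(\varphi^2)=2\sup_{\psi\in L^2(\pi)}\{2\pi(\varphi\psi)-\mathcal E(\psi)\}.$$
Since $\mathcal E(\psi)\le2\pi(a\psi^2)$, taking $\psi=1\{a>t\}\varphi/(2a)$ and letting $t\to0$ shows that the right side is at least $\pi(\varphi^2/a)$. Under (5) it is at most $2\pi(\varphi^2/a)/\lambda$, because $2\varphi(\psi-b)-\lambda a(\psi-b)^2\le\varphi^2/(\lambda a)$. This gives (10).

Conversely, apply (10) to $\varphi=a\chi$, where $\chi\in L^2(a\pi)$ and $\pi(a\chi)=0$. The functionals $\chi\mapsto\pi(a\chi\psi)$ with $\mathcal E(\psi)\le1$ are then pointwise bounded on this Hilbert space, and hence uniformly bounded. Their squared norms are $\min_b\pi(a(\psi-b)^2)$, which gives (5).

(b) Let $\varphi=1\{a\le1/n\}$, with $n>2$ so large that $\pi(\varphi)\le1/2$. Then $\mathcal E(\varphi)\le\pi(\varphi)/n\le2\operatorname{Var}_\pi\varphi/n$. Jensen's inequality for the spectral measure gives $\operatorname{Var}_\pi(K^n\varphi)\ge(1-2/n)^{2n}\operatorname{Var}_\pi\varphi$, and the lower bound follows.

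For the upper bound, let $0\le\psi\le1$. The minimizing $b$ in (5) lies in $[0,1]$, so for every $t>0$,
$$\operatorname{Var}_\pi\psi\le\frac{\mathcal E(\psi)}{\lambda t}+\pi(a\le t)\le\frac{\mathcal E(\psi)}{\lambda t}+Ct^p.$$
Choosing $Ct^p=\frac12\operatorname{Var}_\pi\psi$ gives $\mathcal E(\psi)\ge c'(\operatorname{Var}_\pi\psi)^{1+1/p}$. Since $s\le1$, we have $K\ge K_q\ge0$ as operators, so $I-K^2\ge I-K$. Thus, for $0\le\varphi\le1$, the numbers $v_n=\operatorname{Var}_\pi(K^n\varphi)$ satisfy $v_n-v_{n+1}\ge c'v_n^{1+1/p}$. By convexity $v_{n+1}^{-1/p}\ge v_n^{-1/p}+c'/p$, and so $v_n\le(p/(c'n))^p$. •

Finite asymptotic variance gives a central limit theorem for the stationary chain (Kipnis and Varadhan, 1986). Also, because $K\ge K_q$, a variance bounding $K$ converges geometrically in $L^2(\pi)$ whenever the spectrum of $K_q$ stays away from $-1$, as Sherlock and Lee (2022) observed.

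## 4 Random Walks, Gaussian Priors, and Thresholds

We now evaluate the conditions of Theorem 1 for two proposals used in inverse problems. Throughout this section $\ell=0$, so the approximation may be arbitrarily inaccurate.

### 4.1 Random Walk Proposals

Let $f=e^{-h}$ be a positive continuous density on $\mathbb R^d$ that tends to zero at infinity. Let $q(y\mid x)=q(y-x)$, where $q$ is an even density that is positive near the origin, so that $K_q$ is ergodic. Define
$$U_\kappa(x)=N\big(x,\{y:f(y)<e^\kappa f(x)\}\big),\qquad u=\lim_{\kappa\downarrow0}\ \limsup_{|x|\to\infty}U_\kappa(x).$$
Thus $u$ measures how often the parent, when far in the tails, makes a move that does not appreciably increase the density.

**Theorem 2** *Let $f$ and $q$ be as above.*

*(a) Every admissible approximation with $\inf a>0$ and $\liminf_{|x|\to\infty}a(x)>u$ gives a variance bounding kernel.*

*(b) Suppose also that $q$ is spherically symmetric, $h$ is $C^2$, and $\nabla^2h(x)\to0$ and $|\nabla h(x)|\to\gamma\in(0,\infty)$ as $|x|\to\infty$. Then*
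$$u=\int_{z_1>0}e^{-\gamma z_1}q(z)\,dz\in(0,1/2),\tag{11}$$
*and some admissible approximation with $\inf a>0$ and $\liminf_{|x|\to\infty}a(x)\ge u$ gives a kernel that is not variance bounding.*

Proof: For every $T>0$ we have $N(x,A)\le\int(q-T)_+dz+T\pi(A)/f(x)$. Hence
$$N(x,A)\to0\ \text{ as }\pi(A)\to0,\ \text{ uniformly for }x\text{ in a bounded set}.\tag{12}$$

(a) Let $c_0=\inf a$. Choose positive $c,\kappa,R$ and $\eta\le c_0/2$ such that $a(x)\ge c$ and $U_\kappa(x)\le c-2\eta$ for $|x|>R$. Take $w=c$ on $\{|x|>R\}$ and $w=c_0$ elsewhere. Given $A$, put
$$B=\{x\in A:N(x,A)\le w(x)-\eta\},$$
so that $D(A)\ge\eta\pi(B)$. By (12), $B$ contains $A\cap\{|x|\le R\}$ once $\pi(A)$ is small enough.

For $x\in A\setminus B$ we then have $N(x,A)>c-\eta$, and so $N(x,A\cap\{f\ge e^\kappa f(x)\})>\eta$. Since $N(x,dy)\le q(y-x)dy$, there are $L,v>0$, depending only on $q$ and $\eta$, such that
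$$H(x)=\{y\in A:|y-x|\le L,\ f(y)\ge e^\kappa f(x)\}$$
has Lebesgue measure at least $v$.

Starting from $x_0=x$, choose $x_j\in H(x_{j-1})\setminus B$ for as long as this is possible. The process stops because $f$ is bounded. So $H(x_{j-1})\subset B$ for some $j\ge1$. This set lies within distance $jL$ of $x$, and $f\ge e^{j\kappa}f(x)$ on it. Therefore
$$f(x)\le\frac1v\sum_{j\ge1}e^{-j\kappa}\,\pi\big(\{y\in B:|y-x|\le jL\}\big),\qquad x\in A\setminus B.$$
Integrating over $x$, with $\Omega_d$ the volume of the unit ball, gives
$$\pi(A\setminus B)\le C\pi(B),\qquad C=\frac{\Omega_d}{v}\sum_{j\ge1}e^{-j\kappa}(jL)^d<\infty.$$
Thus $D(A)\ge\eta\pi(A)/(1+C)$, and Theorem 1(b) applies.

(b) Let $Z\sim q$. By Taylor's theorem and spherical symmetry, $h(x+Z)-h(x)$ converges in distribution to $\gamma Z_1$ as $|x|\to\infty$. This limit has no atoms, so for $\kappa\ge0$,
$$U_\kappa(x)\to\mathbb E\left[\min\{1,e^{-\gamma Z_1}\}\,1\{\gamma Z_1>-\kappa\}\right].$$
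This proves (11) and shows that $U_0(x)\to u$. In the same way $N(x,\{f\ge f(x)\})\to1/2$.

Choose $R$ so that $u/2\le U_0(x)\le N(x,\{f\ge f(x)\})$ for $|x|>R$. Take $w=U_0$ there, and $w=a_q/2$ on the ball $|x|\le R$. Since $f$ is positive and continuous, $a_q$ is bounded away from zero on the ball. So $\inf w>0$ and $w(x)\to u$.

Let $A=\{f\le t\}$, with $t>0$ so small that $A$ misses the ball and, by (12), $N(x,A)\le a_q(x)/2$ on the ball. There are three cases.

- If $x\in A$, then $N(x,A)\ge U_0(x)=w(x)$.
- If $x\notin A$ and $|x|>R$, then $N(x,A^c)\ge N(x,\{f\ge f(x)\})\ge w(x)$.
- If $|x|\le R$, then $N(x,A^c)\ge a_q(x)/2=w(x)$.

Hence $D(A)=0$, while $\pi(A)$ is positive and tends to zero with $t$. Theorem 1(b) supplies the approximation. •

In the setting of (b), Gaussian increments with covariance $\sigma^2I$ give
$$u=e^{\sigma^2\gamma^2/2}\,\bar\Phi(\sigma\gamma),$$
where $\bar\Phi$ is the standard normal upper tail. The parent has $a_q(x)\to1/2+u$, which exceeds $2u$. So in this setting any admissible approximation that keeps at least half of the parent's acceptance rate at every state is variance bounding, however large its errors. Since $u\to1/2$ as $\sigma\to0$, no smaller fraction works for all step sizes.

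### 4.2 Crank–Nicolson Proposals

Let $\mu=\mathcal N(0,\Sigma)$ be a Gaussian prior on a separable Hilbert space, with $\Sigma\ne0$, and let $f>0$ be any posterior density with respect to $\mu$. The preconditioned Crank–Nicolson proposal (Cotter et al., 2013) is
$$y=rx+\sqrt{1-r^2}\,\xi,\qquad\xi\sim\mu,\quad0\le r<1.$$
It is $\mu$-reversible and positive semidefinite, with gap $1-r$, and
$$M(dx,dy)=\min\{f(x),f(y)\}\,\mu(dx)Q(x,dy).$$
Hence $K_q$ is ergodic. Writing the minimum as $\int_0^\infty1\{f(x)>t\}1\{f(y)>t\}dt$ shows that $K_q$ is also positive semidefinite (Rudolf and Ullrich, 2013).

Hairer, Stuart and Vollmer (2014) and Kim and Rao (2026) give conditions on $f$ under which $K_q$ has a gap. Our interest is in screened chains that may have none. We use Nelson's (1973) hypercontractive inequality in the form
$$\iint\psi(x)\psi(y)\,\mu(dx)Q(x,dy)\le\|\psi\|_{L^{1+r}(\mu)}^2,\qquad\psi\ge0.\tag{13}$$
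Applying (13) to indicators is the standard way to show that small sets are left quickly (O'Donnell, 2014). Here we apply it with a weight.

**Theorem 3** *For the proposal above, let $k=(1+r)/(1-r)$.*

*(a) For every $f>0$, every admissible approximation with $\int a^{-k}d\mu<\infty$ gives a trap-free kernel, so that (10) holds.*

*(b) For $f=1$ there is an admissible approximation, with $\int a^{-p}d\mu<\infty$ for all $p<k$, for which (10) fails.*

Proof: (a) Use $\min\{f(x),f(y)\}\le\sqrt{f(x)f(y)}$, then (13), and then Hölder's inequality with $\frac1{1+r}=\frac12+\frac1{2k}$. This gives
$$M(A\times A)\le\big\|1_A\sqrt{af}\cdot a^{-1/2}\big\|^2_{L^{1+r}(\mu)}\le\left(\int_Aa\,d\pi\right)\left(\int_Aa^{-k}d\mu\right)^{1/k}.$$
The finite measure $a^{-k}\mu$ is absolutely continuous with respect to $\pi$, so the last factor is at most $1/2$ when $\pi(A)$ is small. Taking $w=a$, we get
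$$D(A)\ge\int_Aa\,d\pi-M(A\times A)\ge M(A\times A),$$
and Theorem 1(c) applies.

(b) Now $N=Q$. Let $\theta$ be a continuous linear functional that is standard normal under $\mu$. Put $w(x)=\bar\Phi(|\theta(x)|/\sqrt k)$ and $A=\{\theta>t\}$, with $t>0$. For $x\in A$,
$$N(x,A)\ge Q(x,\{\theta>\theta(x)\})=\bar\Phi\left(\frac{(1-r)\theta(x)}{\sqrt{1-r^2}}\right)=w(x).$$
For $x\notin A$ we have $r\theta(x)\le t$, so $N(x,A^c)\ge1/2\ge w(x)$. Hence $D(A)=0<M(A\times A)$ for every $t>0$.

By Theorem 1(c) and Proposition 1(a), (10) fails for some admissible approximation with $a\ge w$. Finally, $\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$, so $\int w^{-p}d\mu<\infty$ when $p<k$. •

When $r=0$ and the approximation is exact, $1/a\le C(1+f)$, so the moment condition holds automatically. We then recover the criterion of Deligiannidis and Lee (2018) for these independence samplers.

## 5 A Linearized Test Problem

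We keep the prior and proposal of Section 4.2. Write $f\propto e^{-h}$ and $f_x^*\propto e^{-h_x^*}$, where $h$ and $h^*$ are real-valued and measurable, with $h_x^*(x)=h(x)$. By (1), a proposal is accepted with probability
$$\exp\big(h(x)-\max\{h(x),h(y),h^*_x(y),h^*_y(x)\}\big).\tag{14}$$

### 5.1 Quadratic Errors

The exponent $k$ is just small enough to accommodate quadratic errors of any size.

**Corollary 2** *Suppose that, for some $C>0$, both $h(y)-h(x)$ and $h_x^*(y)-h(y)$ are at most $C(1+\|x-y\|^2)$ for all $x,y$. Then, for every $r\in[0,1)$, the kernel $K$ is trap-free and (10) holds. If $h$ is also bounded below, then $\Delta_n=O(n^{-k})$.*

Proof: With $b=2C$, expression (14) is at least $\exp(-b-b\|y-x\|^2)$. For $W\sim\mathcal N(m,v)$,
$$\mathbb E\,e^{-bW^2}=(1+2bv)^{-1/2}\exp\left(-\frac{bm^2}{1+2bv}\right).\tag{15}$$
Let $\tau_i$ be the positive eigenvalues of $\Sigma$. The corresponding coordinates of $x$ are $x_i=\sqrt{\tau_i}Z_i$, with the $Z_i$ independent and standard normal under $\mu$. Given $x$, the differences $y_i-x_i$ are independent $\mathcal N(-(1-r)x_i,(1-r^2)\tau_i)$.

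Put $\beta_i=2b(1-r^2)\tau_i$. These are summable, so $\prod_i(1+\beta_i)<\infty$. Applying (15) to each coordinate, and using $k(1-r)^2=1-r^2$, gives
$$a(x)^{-k}\le C'\exp\left(\frac12\sum_i\frac{\beta_i}{1+\beta_i}Z_i^2\right).$$
The right side has expectation $C'\prod_i(1+\beta_i)^{1/2}<\infty$, so Theorem 3(a) applies. If $h$ is bounded below then $f$ is bounded. Markov's inequality then gives $\pi(a\le t)=O(t^k)$, and Proposition 1(b) completes the proof. •

The hypothesis on $h_x^*$ follows from the error bound in Theorem 2 of Christen and Fox (2005) whenever their exponent is at most $2$.

### 5.2 Local Linearization

Consider data $\mathbf d$ from a forward map $G$ into a Euclidean space, with independent Gaussian noise of variance $\sigma^2>0$. Linearizing $G$ at the current state gives
$$h(y)=\frac{|\mathbf d-G(y)|^2}{2\sigma^2},\qquad h_x^*(y)=\frac{|\mathbf d-G(x)-G'(x)(y-x)|^2}{2\sigma^2}.$$
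If $G$ is bounded and has a bounded Fréchet derivative, all the hypotheses of Corollary 2 hold. So (10) holds and $\Delta_n=O(n^{-k})$, for any data, noise level and step size. For $r>0$, Hölder's inequality then gives a central limit theorem for every $\varphi\in L^{(1+r)/r}(\pi)$.

Here $f$ is bounded above and below, so the parent has a gap of at least $(1-r)\inf f/\sup f$. The next example shows that linearization can still reduce the rate to a polynomial one.

### 5.3 A Phase Measurement

Let $G(x)=(\cos\theta(x),\sin\theta(x))$, with $\theta$ as in the proof of Theorem 3, and put $z=\theta(y)-\theta(x)$. Both $G'(x)(y-x)$ and $G'(y)(x-y)$ have length $|z|$. So the logarithm of (14) is $-z^2/(2\sigma^2)+O(1+|z|)$, uniformly in $x$ and $y$. For each $\epsilon\in(0,1)$, (14) therefore lies between constant multiples of $\exp(-(1\pm\epsilon)z^2/(2\sigma^2))$.

Given $x$, we have $z\sim\mathcal N(-(1-r)\theta(x),1-r^2)$. By (15), $a$ is bounded away from zero where $\theta$ is bounded, and as $|\theta(x)|\to\infty$,
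$$\log\frac1{a(x)}\sim\frac{\theta(x)^2}{2p},\qquad p=\frac{\sigma^2+1-r^2}{(1-r)^2}=k+\frac{\sigma^2}{(1-r)^2}.$$
Since $f$ is bounded above and below, $\pi(a\le t)=t^{p+o(1)}$ as $t\to0$. The two bounds of Proposition 1(b) give
$$\Delta_n=n^{-p+o(1)}.$$
As $\sigma\to0$ we have $p\to k$. Thus $k$ is the best exponent that holds for all the problems of Section 5.2.

## 6 Discussion

We have determined when pointwise bounds on the error and on the acceptance rate guarantee a spectral gap for Algorithm 1, or for its chain of accepted moves. For random walks on the exponentially tailed targets of Theorem 2(b), a positive lower bound on the acceptance rate is not enough, and the critical level in the tails is (11). For Crank–Nicolson proposals the acceptance rate may tend to zero and still determine which averages have finite variance, subject to a moment condition with sharp exponent $(1+r)/(1-r)$.

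The results have two limitations. First, Theorem 1 gives no numerical lower bound on the gap. Second, its necessity statements concern the whole class $\mathcal K(\ell,w)$. The counterexamples are state-dependent and need not be smooth, so a particular approximation may behave well below our thresholds. Any proof that it does so must use more about the approximation than the two bounds $\ell$ and $w$.

## References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022), "Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC", *Annals of Statistics*, **50**, 3592–3618.

[2] Atchadé, Y. F. and Perron, F. (2007), "On the geometric ergodicity of Metropolis–Hastings algorithms", *Statistics*, **41**, 77–84.

[3] Banterle, M., Grazian, C., Lee, A. and Robert, C. P. (2019), "Accelerating Metropolis–Hastings algorithms by delayed acceptance", *Foundations of Data Science*, **1**, 103–128.

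[4] Christen, J. A. and Fox, C. (2005), "Markov chain Monte Carlo using an approximation", *Journal of Computational and Graphical Statistics*, **14**, 795–810.

[5] Cotter, S. L., Roberts, G. O., Stuart, A. M. and White, D. (2013), "MCMC methods for functions: modifying old algorithms to make them faster", *Statistical Science*, **28**, 424–446.

[6] Deligiannidis, G. and Lee, A. (2018), "Which ergodic averages have finite asymptotic variance?", *Annals of Applied Probability*, **28**, 2309–2334. arXiv:1606.08373.

[7] Diestel, R. (2017), *Graph Theory*, 5th edition, Springer, Berlin.

[8] Hairer, M., Stuart, A. M. and Vollmer, S. J. (2014), "Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions", *Annals of Applied Probability*, **24**, 2455–2490.

[9] Jarner, S. F. and Hansen, E. (2000), "Geometric ergodicity of Metropolis algorithms", *Stochastic Processes and their Applications*, **85**, 341–361.

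[10] Kim, M. and Rao, V. (2026), "Spectral gap inheritance for Metropolis–Hastings with reversible proposals", arXiv:2611.02381.

[11] Kipnis, C. and Varadhan, S. R. S. (1986), "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions", *Communications in Mathematical Physics*, **104**, 1–19.

[12] Miclo, L. (2015), "On hyperboundedness and spectrum of Markov operators", *Inventiones Mathematicae*, **200**, 311–343.

[13] Nelson, E. (1973), "The free Markoff field", *Journal of Functional Analysis*, **12**, 211–227.

[14] O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

[15] Roberts, G. O. and Rosenthal, J. S. (2008), "Variance bounding Markov chains", *Annals of Applied Probability*, **18**, 1201–1214.

[16] Roberts, G. O. and Tweedie, R. L. (1996), "Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms", *Biometrika*, **83**, 95–110.

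[17] Röckner, M. and Wang, F.-Y. (2001), "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups", *Journal of Functional Analysis*, **185**, 564–603.

[18] Rudolf, D. and Ullrich, M. (2013), "Positivity of hit-and-run and related algorithms", *Electronic Communications in Probability*, **18**, no. 49.

[19] Sherlock, C. and Lee, A. (2022), "Variance bounding of delayed-acceptance kernels", *Methodology and Computing in Applied Probability*, **24**, 2237–2260. arXiv:1706.02142.

[20] Sudakov, B. and Vu, V. H. (2008), "Local resilience of graphs", *Random Structures and Algorithms*, **33**, 409–433.

[21] Wang, F.-Y. (2014), "Criteria of spectral gap for Markov operators", *Journal of Functional Analysis*, **266**, 2137–2152. arXiv:1305.4460.
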